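# UNIQUENESS OF COMPLEX INDEPENDENT COMPONENT ANALYSIS UNDER BIRATIONAL MIXING: THE EXCEPTIONAL DENSITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Theis proved that complex linear mixtures are separable if the sources have a covariance and at most one of them is Gaussian. We determine how far this extends to birational mixtures (rational maps with a rational inverse), for sources with densities on the complex plane. We show that such a source can be mixed with suitable other sources, without loss of independence, in exactly two cases: it is a Möbius image of a Gaussian, or it is uniform on the surface of a convex polyhedron, read in a conformal coordinate. Among these laws only the Gaussians have a variance. For sources with densities, Theis's hypotheses therefore make every birational mixture separable, up to permutation and Möbius maps. The covariance assumption, superfluous for linear maps, is now sharp. Two independent sources with density $c/|z^4-1|$ have all moments of order below two, and they have infinitely many inequivalent birational ICAs.

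## 1. INTRODUCTION

Independent component analysis (ICA) looks for a transformation that makes an observed random vector independent. It recovers the sources behind the observation only if every permitted map that preserves their independence acts on them one at a time (*separability*). Comon established this for real linear maps [4]. Theis [16] gave a direct proof for complex linear maps, based on the Hessian of the logarithmic density. He assumed at most one Gaussian source and an existing covariance, and suggested that the method should reach more complicated models. For linear maps, the complex Darmois-Skitovitch theorem makes the covariance unnecessary [5, 15].

General nonlinear mixtures are not separable [8]. Positive results cover post-nonlinear mixtures [14], conformal maps [3], and real-analytic maps of sources whose densities have kinks [12]. Birational maps that preserve independence have been studied for pairs of real variables, from Lukacs's characterization of the gamma law [11] to the Yang-Baxter maps of Sasada and Uozumi [13]. Gyotoku [7] uses web geometry to study planar maps that preserve independence for a whole family of laws. These works concern particular maps or families of laws.

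Here we find all exceptional complex source densities, for all birational maps in all dimensions. We assume no smoothness, support or moment condition. To our knowledge this is the first such classification. Besides the Gaussians it contains a family with arbitrarily many parameters, and we construct an explicit mixture for each member. This family shows that two is the exact moment order needed in the birational version of Theis's theorem.

Section 2 fixes notation. Section 3 describes the model and states the results, and section 4 proves them.

## 2. NOTATION

Let $\hat{\mathbb C}$ be the Riemann sphere, and $\partial,\bar\partial$ the Wirtinger derivatives. Densities refer to Lebesgue measure on $\mathbb C$ or $\mathbb C^n$. A random vector is *independent* if its components are mutually independent. A complex variable is *Gaussian* if its real and imaginary parts are jointly Gaussian. *Generic* means outside a proper algebraic subset.

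A map $F:\mathbf z\mapsto\mathbf w$ in $n$ complex variables is *birational* if the $w_j$ are rational functions of $\mathbf z$ and the $z_i$ are rational functions of $\mathbf w$. Then $\mathbf z$ and $\mathbf w$ are two holomorphic coordinate systems on a non-empty Zariski open set $\Omega$, which we may shrink. Such a set is connected and has full measure. We write $w_{j,i}=\partial w_j/\partial z_i$ and $J=\det(w_{j,i})$.

If $w_j$ is a Möbius function of $z_i$, we call both coordinates *recovered*. All other coordinates are *mixed*. The map $F$ is *trivial* if every coordinate is recovered. Two maps $F,G$ are *equivalent* if $F\circ G^{-1}$ is trivial.

**Remark 2.1.** *If $w_1,\dots,w_k$ depend only on $z_1,\dots,z_k$, they define a birational map in $k$ variables.* Indeed, $\mathbb C(z_1,\dots,z_k)$ is then algebraic over $\mathbb C(w_1,\dots,w_k)$, and the latter field is algebraically closed in $\mathbb C(\mathbf w)$. In particular, a coordinate is mixed if and only if it depends on at least two coordinates of the other system.

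## 3. INDETERMINACIES OF BIRATIONAL ICA

Consider the model $\mathbf X=F(\mathbf S)$, with $\mathbf S$ independent and $F$ birational. Birational maps form a group. It contains $\mathrm{Gl}(n;\mathbb C)$, the polynomial automorphisms, and all coupling layers $(\mathbf z',z_n)\mapsto(\mathbf z',u(\mathbf z')z_n+v(\mathbf z'))$ with rational $u\neq0$ and $v$. A birational $W$ is an *ICA of* $\mathbf X$ if $W(\mathbf X)$ is independent. Passing to $W\circ F$, we see that it suffices to study birational maps that keep $\mathbf S$ independent.

We call a law *polyhedral* if it has a density

$$p(z)=c\prod_{r=1}^m|z-e_r|^{-2\mu_r},\qquad 0<\mu_r<1,\quad 1<\sum_r\mu_r\le2, \tag{1}$$

with distinct $e_r\in\mathbb C$. Give $e_r$ the weight $\mu_r$, and give $\infty$ the weight $2-\sum\mu_r$. Points of positive weight are *vertices*. A Möbius map preserves the family and simply moves the weighted vertices.

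By the theorems of Troyanov [17] and Alexandrov [1], these laws are the normalized surface areas of convex polyhedra in a conformal coordinate, with doubly covered polygons included. This explains the name but is not used in the proofs.

**Theorem 3.1 (Exceptional source laws).**

*(a) Let $\mathbf S$ be an independent complex random vector whose components have densities. Let $F$ be birational and $F(\mathbf S)$ independent. Then every mixed source is a Möbius image of a Gaussian or is polyhedral. If one of these two kinds occurs among the mixed sources, it occurs at least twice.*

*(b) Every Möbius image of a Gaussian with a density is a mixed source in such a model with $n=2$. Every polyhedral law with $m+1$ vertices is a mixed source in such a model with $n=m$.*

**Corollary 3.2 (Separability of birational mixtures).** *Let $\mathbf S$ be an independent complex random vector whose components have densities. Suppose that its covariance exists and that no two components are Gaussian. Then every birational $F$ with $F(\mathbf S)$ independent is trivial.*

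*Proof.* A polyhedral density is at least $c|z|^{-4}$ for large $|z|$. So is the density of the image of a Gaussian under a non-affine Möbius map. Neither has a finite second moment. By theorem 3.1(a), a non-trivial $F$ would thus require two Gaussian sources. □

No moment of lower order can replace the covariance.

**Theorem 3.3 (Sharpness of the covariance assumption).** *Let $S_1,S_2$ be independent with density $c/|z^4-1|$. They are not Gaussian, and $E|S_i|^s<\infty$ for $0<s<2$. There is a birational $T$ such that $T(\mathbf S)$ has the law of $\mathbf S$ and no power $T^k$, $k\ne0$, is trivial. Hence $\mathbf S$ has infinitely many inequivalent ICAs.*

Densities and invertibility are also needed in corollary 3.2. Independent real gamma variables of equal scale have independent sum and quotient [11]. Next, let $S_1,S_2$ be i.i.d., with normal $\log|S_i|$ and an independent uniform phase. Then the two-to-one map $(S_1S_2,S_1/S_2)$ has independent components.

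## 4. PROOF

Call $(F,\mathbf S)$ *admissible* if it satisfies the assumptions of theorem 3.1(a), and put $\mathbf X=F(\mathbf S)$. Then $(F^{-1},\mathbf X)$ is admissible too. The densities $p_i$ of $S_i$ and $q_j$ of $X_j$ satisfy

$$\prod_ip_i(z_i)=|J|^2\prod_jq_j(w_j)\quad\text{almost everywhere.} \tag{2}$$

An admissible pair is *fully mixed* if no coordinate is recovered. This property is symmetric in $\mathbf z$ and $\mathbf w$, and it forces $n\ge2$.

As in [16], we differentiate the logarithm of (2) twice. We use the complex Hessian $\partial\bar\partial$, which annihilates $\log|J|^2$. This is the familiar invariance of the Ricci form of a volume form; see [6] for its role in complex normalizing flows.

### 4.1 Splitting a mixture

**Lemma 4.1.** *Let $(F,\mathbf S)$ be admissible. Write $\mathbf z=(\mathbf z',\mathbf z'')$ and $\mathbf w=(\mathbf w',\mathbf w'')$, where both first blocks have length $k$, $0<k<n$. Suppose that $\mathbf w'$ depends only on $\mathbf z'$. Then $(\mathbf z'\mapsto\mathbf w',\mathbf S')$ is admissible. For some $\mathbf c\in\mathbb C^k$ the pair $(F_{\mathbf c},\mathbf S'')$ is admissible as well, where $F_{\mathbf c}=\mathbf w''(\mathbf c,\cdot)$, and every source mixed by $F$ is mixed in its smaller pair.*

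*Proof.* The claims on the first block follow from remark 2.1. In particular $\mathbf S'$ is a function of $\mathbf X'$, so it is independent of $\mathbf X''$. Condition on $\mathbf S'=\mathbf c$. We obtain a set $C$ of positive Lebesgue measure such that, for $\mathbf c\in C$, the map $F_{\mathbf c}$ is birational and $F_{\mathbf c}(\mathbf S'')$ has the law of $\mathbf X''$. After removing a null set from $C$, no non-zero $w_{j,i}$ vanishes identically on $\mathbf z'=\mathbf c$.

Suppose that one of these maps recovers $z_i$ as $w_j$. Then $w_j$ depends only on $\mathbf z'$ and $z_i$. For every $\mathbf c\in C$, the function $M_{\mathbf c}=w_j(\mathbf c,\cdot)$ is therefore a Möbius map carrying the law of $S_i$ to that of $X_j$.

The Möbius maps that preserve a law without atoms form a compact group, since a divergent sequence has a subsequence tending to a constant outside one point. A compact group of Möbius maps is conjugate to a group of rotations of the sphere. After fixed Möbius changes of $z_i$ and $w_j$, all $M_{\mathbf c}$ with $\mathbf c\in C$ thus commute with the antipodal map:

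$$w_j(\mathbf c,-1/\bar z)=-1/\overline{w_j(\mathbf c,z)}.$$

Fix a generic $z$. The left side is holomorphic in $\mathbf c$ and the right side is antiholomorphic. They agree on a set of positive measure, so they agree identically and are constant. Hence $w_j$ depends on $z_i$ alone, and $F$ recovers $z_i$. □

### 4.2 Regularity and the complex Hessian

The next proof uses the averaging method from the regularity theory of functional equations [9].

**Lemma 4.2.** *Let $(F,\mathbf S)$ be fully mixed. There is a finite set $N$ such that all $p_i,q_j$ have versions that are positive and $C^\infty$ on $\mathbb C\setminus N$. Put $a_i=\partial\bar\partial\log p_i$ and $b_j=\partial\bar\partial\log q_j$. Each of these functions is identically zero or nowhere zero on $\mathbb C\setminus N$. At generic points,*

$$\sum_ia_i(z_i)|dz_i|^2=\sum_jb_j(w_j)|dw_j|^2 \tag{3}$$

*as Hermitian forms.*

*Proof.* Shrink $\Omega$ so that every non-zero first partial derivative of $F$ or $F^{-1}$ has no zero there. Let $N$ be the finite set of values that some coordinate omits on $\Omega$. Write $\mathbf z=(t,\mathbf y)$ with $t=z_1$. For $t\notin N$, the slice $\Omega_t=\{\mathbf y:(t,\mathbf y)\in\Omega\}$ has full measure. Each $w_j(t,\cdot)$ is a submersion on it, since $w_j$ is mixed.

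By a partition of unity, and using $w_j$ as one variable of integration, we get:

(∗) If $\varphi\in C_c^\infty(\Omega_{t_0})$, then for $t$ near $t_0$ the image of $\varphi(\mathbf y)\,d\mathbf y$ under $w_j(t,\cdot)$ has a density that is jointly smooth in $(t,w_j)$ and supported in a fixed compact set.

Let $g$ be any finite Borel function. The map $t\mapsto g(w_j(t,\cdot))$ is continuous on $\mathbb C\setminus N$ for local convergence in measure. This is clear for continuous $g$. It follows in general from Lusin's theorem, because the densities in (∗) are uniformly bounded near $t_0$.

Let $R_t(\mathbf y)$ be the right side of (2). Both $R_t$ and $1_{R_t>0}=\prod_j1_{q_j>0}(w_j)$ are continuous in $t$ in this sense. For almost every $t$ we have $R_t=p_1(t)\pi$, where $\pi=p_2\otimes\dots\otimes p_n$. The multiples of $\pi$ form a closed line for convergence in measure. So this identity holds for every $t\notin N$, with a continuous version of $p_1$.

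Now $1_{R_t>0}=1_{p_1(t)>0}\,1_{\pi>0}$ shows that $1_{p_1>0}$ is continuous on the connected set $\mathbb C\setminus N$. Hence $p_1>0$ there. The same argument applies to all $p_i$ and $q_j$.

Remove from $\Omega$ the points where some coordinate lies in $N$. The slices above keep full measure. By continuity,

$$\sum_i\log p_i(z_i)=\sum_j\log q_j(w_j)+\log|J|^2$$

everywhere on $\Omega$. Integrate against a test function $\varphi(\mathbf y)$ with integral one. By (∗), $\log p_1$ is smooth, and likewise the other terms. The complex Hessian of the identity is (3).

Finally, comparing ranks in (3) gives

$$\sum_i1_{a_i\ne0}(z_i)=\sum_j1_{b_j\ne0}(w_j)\quad\text{on }\Omega.$$

The same integration shows that each indicator is smooth on $\mathbb C\setminus N$, hence constant. □

### 4.3 The Gaussian case

**Lemma 4.3.** *Let $(F,\mathbf S)$ be fully mixed, with no $a_i$ identically zero. Then every source is a Möbius image of a Gaussian.*

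*Proof.* By (3), no $b_j$ is identically zero either, so the hypothesis is symmetric.

*Step 1: linearization.* Put $A_i=\partial a_i/a_i$ and $B_j=\partial b_j/b_j$. Equation (3) reads

$$a_i\delta_{ik}=\sum_jb_j\,w_{j,i}\,\overline{w_{j,k}}.$$

Apply $\partial/\partial z_h$, substitute this equation again on the left, and cancel the invertible matrix $(b_j\overline{w_{j,k}})$. The result is the transformation law for Christoffel symbols,

$$w_{j,ih}+B_j(w_j)\,w_{j,i}\,w_{j,h}=\delta_{ih}A_i(z_i)\,w_{j,i}. \tag{4}$$

Given $i$, choose $j$ with $w_{j,i}\not\equiv0$, and then $h\ne i$ with $w_{j,h}\not\equiv0$. Eliminating $B_j$ between the cases $(i,i)$ and $(i,h)$ of (4) gives

$$A_i(z_i)=\frac{\partial}{\partial z_i}\log\frac{w_{j,i}}{w_{j,h}}.$$

Fix the other variables at generic values. Then $A_i=r_i'/r_i$ for a non-zero rational function $r_i$. By symmetry, $B_j=s_j'/s_j$ with $s_j$ rational.

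Equation (4) now says that $U_{ji}=s_j(w_j)w_{j,i}/r_i(z_i)$ is constant. The rational one-forms $\omega_i=r_i(z_i)\,dz_i$ and $\theta_j=s_j(w_j)\,dw_j$ therefore satisfy

$$\theta_j=\sum_iU_{ji}\,\omega_i \tag{5}$$

with a constant invertible matrix $(U_{ji})$.

*Step 2: the forms have no zeros on $\hat{\mathbb C}$.* Suppose that $\theta_j$ vanishes at $e'$. Choose $i$ with $U_{ji}\neq0$, and fix the variables other than $z_i$ generically. Then $w_j$ becomes a non-constant rational map $\phi$ with $\phi^*\theta_j=U_{ji}\omega_i$. Some point $e$ satisfies $\phi(e)=e'$, and $e$ must be one of the finitely many zeros of $\omega_i$.

Let $K$ and $H$ be local primitives of $\theta_j$ and $\omega_i$ that vanish at $e'$ and $e$. Then $K\circ\phi=U_{ji}H$ near $e$. Since $K$ is a power of a local coordinate, only finitely many germs $\phi$ solve this equation. Thus only finitely many maps $\phi$ occur as the other variables vary. So $w_j$ depends on $z_i$ alone, a contradiction. By symmetry the $\omega_i$ have no zeros either.

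A rational one-form on $\hat{\mathbb C}$ has two more poles than zeros, counted with multiplicity. After Möbius changes of all coordinates, each form is therefore a multiple of $dz$ or of $dz/z$. Accordingly, put $\zeta_i=z_i$ or $\zeta_i=\log z_i$, and define $\xi_j$ from $w_j$ in the same way. By (5), locally $\boldsymbol\zeta=\mathbf L\boldsymbol\xi+\text{const}$. The constant invertible matrix $\mathbf L$ has at least two non-zero entries in each row.

*Step 3: the real Hessian.* This step is the linear argument of [16]. Let $\mathbf H$ and $\mathbf H'$ be the real Hessians of the logarithmic densities of $\boldsymbol\zeta$ and $\boldsymbol\xi$. They are block diagonal, with $2\times2$ blocks $\mathbf H_i(\zeta_i)$ and $\mathbf H'_j(\xi_j)$. Viewing $\mathbf L$ as a real matrix, we have $\mathbf H\mathbf L=\mathbf L^{-\top}\mathbf H'$, that is,

$$\mathbf H_i(\zeta_i)\,\mathbf L_{ij}=(\mathbf L^{-\top})_{ij}\,\mathbf H'_j(\xi_j).$$

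A non-zero block $\mathbf L_{ij}$ is invertible. Thus $\mathbf H_i$ is locally a function of $\xi_j$ alone, for two different $j$. So it is constant, and the logarithmic density of $\zeta_i$ is a real quadratic polynomial.

If $\zeta_i=z_i$, then $S_i$ is Gaussian. If $\zeta_i=\log z_i$, the polynomial is periodic in $\operatorname{Im}\zeta_i$, so it depends only on $\operatorname{Re}\zeta_i$. Then $\log|S_i|$ is normal with positive variance. The same holds for the $X_j$.

*Step 4: logarithms do not occur.* If $U_{ji}\ne0$, then $\omega_i$ is a multiple of a pull-back of $\theta_j$. So one has a multiple pole if and only if the other does. Hence (5) relates logarithmic coordinates only to each other:

$$\frac{dw_j}{w_j}=\sum_iM_{ji}\frac{dz_i}{z_i}.$$

The $M_{ji}$ are residues of a logarithmic derivative, so they are integers. At least two are non-zero for each $j$. Consequently,

$$\operatorname{Var}\log|X_j|=\sum_iM_{ji}^2\operatorname{Var}\log|S_i|>\min_i\operatorname{Var}\log|S_i|,$$

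where the indices run over the logarithmic coordinates. The smallest variance on the $\mathbf X$ side thus exceeds the smallest on the $\mathbf S$ side. By symmetry the reverse also holds, which is impossible. □

### 4.4 The polyhedral case

**Lemma 4.4.** *Let $(F,\mathbf S)$ be fully mixed, with all $a_i\equiv0$. Then every source is polyhedral.*

*Proof.* By (3), all $b_j$ vanish too.

*Step 1: the form of the density.* Take $e\in\hat{\mathbb C}$ and a local coordinate $t$ centered at $e$. In this coordinate the logarithmic density of $S_i$ is harmonic on a punctured disc. So the density equals

$$|t|^{2\alpha-2}\,|\exp\varphi(t)|^2,$$

with $\alpha$ real and $\varphi$ holomorphic on the punctured disc.

For a large integer $k$, the function $t^k\exp\varphi$ is square integrable, so its singularity is removable. Thus $\exp\varphi$ is meromorphic at $0$. Its order there is the residue of $\varphi'$, which is zero. Hence $\varphi$ extends holomorphically, and integrability gives $\alpha>0$.

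Call $\alpha=\alpha_i(e)$ the *angle* at $e$. It equals $1$ at all but finitely many points. The function

$$\log p_i(z)-\sum_{e\in\mathbb C}(2\alpha_i(e)-2)\log|z-e|$$

is harmonic on $\mathbb C$ and is $O(\log|z|)$ at infinity, so it is constant. Thus $p_i$ has the product form in (1), with weights $1-\alpha_i(e)<1$ that sum to $2$ over $\hat{\mathbb C}$. The same holds for the $q_j$. It remains to show that no angle exceeds $1$.

*Step 2: convexity.* This is a computation of log discrepancies in the sense of [10], which we carry out directly. Suppose that the largest angle $\alpha^*$ of all $2n$ laws exceeds $1$. By symmetry and a Möbius change, assume $\alpha_1(0)=\alpha^*$.

Regard the $z_i$ as rational functions of $\mathbf w\in\hat{\mathbb C}^n$. Let $D$ be an irreducible component of the zero divisor of $z_1$. Near a generic point of $D$, the $z_i$ are holomorphic maps to $\hat{\mathbb C}$. Choose local coordinates $(t,\mathbf y)$ there with $D=\{t=0\}$. We compute the density of $\mathbf X$ in two ways.

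First, the product form of the $q_j$ shows that it is comparable to $|t|^{2\beta-2}$. Here $\beta$ is an angle of $X_j$ if $D$ has the form $\{w_j=e\}$, and $\beta=1$ otherwise. In both cases $\beta\le\alpha^*$.

Second, let $I$ be the set of indices $i$ for which $z_i$ has a constant value $e_i$ on $D$. It contains $1$. For every $i$, let $\tau_i$ be a local coordinate for $z_i$ centered at its value at the chosen point. For $i\in I$, the function $\tau_i$ is $t^{m_i}$ times a non-vanishing function, with $m_i\ge1$. For $i\notin I$, genericity ensures that the angle at $\tau_i=0$ is $1$. Put

$$\eta=\bigwedge_{i\in I}\frac{d\tau_i}{\tau_i}\wedge\bigwedge_{i\notin I}d\tau_i .$$

For $i\in I$ the form $d\tau_i/\tau_i-m_i\,dt/t$ is holomorphic. So $\eta$ has at most a simple pole along $D$; write its order as $k-1$ with $k\ge0$. By (2), the law of $\mathbf X$ is comparable to $\prod_{i\in I}|\tau_i|^{2\alpha_i(e_i)}|\eta|^2$. Comparing exponents gives

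$$\alpha^*\ge\beta=k+\sum_{i\in I}m_i\alpha_i(e_i)\ge\alpha^*.$$

Hence $\beta>1$, so $D=\{w_j=e\}$ for some $j$ and $e$. Moreover $k=0$, $I=\{1\}$ and $m_1=1$. This means that $F^{-1}$ is locally biholomorphic at generic points of $D$. The images of those points therefore contain a non-empty Zariski open subset of $\{z_1=0\}$.

If there were two components, we would find two distinct such points with the same image. Disjoint neighborhoods of them would map onto a common open set, contradicting the generic injectivity of $F^{-1}$.

So the zero divisor of $z_1$ is a single hypersurface $\{w_j=e\}$. The polar divisor has the same degree in each variable. Hence $z_1$ depends on $w_j$ alone, although it is mixed. This contradiction shows $\alpha^*\le1$. □

### 4.5 Proof of theorem 3.1

*Part (a).* Assume that some source is mixed. Use lemma 4.1 to remove the recovered coordinates, if there are any. This leaves a fully mixed pair whose sources are exactly the mixed ones.

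Let $I=\{i:a_i\not\equiv0\}$ and $I'=\{j:b_j\not\equiv0\}$. The null space of the form (3) is defined both by $dz_i=0$ for $i\in I$ and by $dw_j=0$ for $j\in I'$. Thus $|I|=|I'|$, and the $w_j$ with $j\in I'$ depend only on the $z_i$ with $i\in I$.

By lemma 4.1, each of $I$ and its complement is either empty or the set of sources of a fully mixed pair. In the latter case it has at least two elements. Lemma 4.3 applies to the first pair and lemma 4.4 to the second.

*Part (b).* Möbius changes of a source can be absorbed into $F$. For a Gaussian $S_1$, take an independent copy $S_2$ and the map $(S_1+S_2,S_1-S_2)$.

For a polyhedral law, move one vertex to $\infty$. Then (1) holds with $m\ge2$ and $\sum\mu_r<2$. Let $x$ have this law. Let $y_1,\dots,y_{m-1}$ be independent of each other and of $x$, where $y_r$ has density proportional to

$$|y|^{\mu_r-2}\,|1-y|^{\mu_{r+1}+\dots+\mu_m-2}.$$

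These complex beta densities are integrable because $\mu_r+\dots+\mu_m<2$. Make the usual stick-breaking substitution

$$v_r=y_r\prod_{s<r}(1-y_s)\quad(r<m),\qquad v_m=\prod_{s<m}(1-y_s).$$

It is a birational map onto the hyperplane $\sum v_r=1$. The variables $v_1,\dots,v_{m-1}$ have triangular Jacobian with determinant $\prod_{s<m}(1-y_s)^{m-1-s}$. So their density is proportional to $\prod_{r=1}^m|v_r|^{\mu_r-2}$.

The joint law of $(x,\mathbf v)$ is therefore proportional to

$$\prod_{r=1}^m|c_r|^{\mu_r}\,|\eta|^2,\qquad\text{where}\quad c_r=\frac{v_r}{(x-e_r)^2},\quad \eta=\frac{dx\wedge dv_1\wedge\dots\wedge dv_{m-1}}{v_1\cdots v_m}. \tag{6}$$

Now $x$ is a root of the quadratic polynomial $Q(t)=\sum_rc_r(t-e_r)^2-1$. (Passing between Dirichlet weights and roots recalls Anderson's proof of the Selberg integral [2].) Replace $x$ by the other root and keep all $c_r$ fixed:

$$\tilde x=x-2\,\frac{\sum_rv_r(x-e_r)^{-1}}{\sum_rv_r(x-e_r)^{-2}},\qquad \tilde v_r=v_r\Big(\frac{\tilde x-e_r}{x-e_r}\Big)^2. \tag{7}$$

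Since $\sum\tilde v_r=1$, this is a rational involution, and so it is birational. To see that it preserves (6), compute

$$\bigwedge_{r=1}^m\frac{dc_r}{c_r}=\frac1{v_1\cdots v_m}\bigwedge_{r=1}^m\Big(dv_r-\frac{2v_r}{x-e_r}\,dx\Big)=\pm\,Q'(x)\,\eta .$$

For the last equality, replace the last factor by the sum of all factors, which is $-Q'(x)\,dx$. The involution fixes the left side, and $Q'(\tilde x)=-Q'(x)$. So it sends $\eta$ to $-\eta$ and preserves (6).

Let $F$ be the map (7), written in the coordinates $(x,\mathbf y)$. It preserves their joint law, so its output is independent.

It remains to check that $x$ is mixed. For generic fixed $\mathbf v$ we have $\tilde x\to e_r$ as $x\to e_r$, so $\tilde x$ depends on $x$. The vectors $((x-e_r)^{-1})_r$ and $((x-e_r)^{-2})_r$ are not proportional, so $\tilde x$ also depends on $\mathbf v$. Since $F^{-1}=F$, the source $x$ depends on at least two outputs. □

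### 4.6 Proof of theorem 3.3

The density decays like $|z|^{-4}$, which gives the statements on Gaussianity and moments. The Möbius map $x\mapsto(x-\mathrm i)/(x+\mathrm i)$ sends $\{0,\pm1,\infty\}$ to the fourth roots of unity. We may therefore work with two sources $x,y$ of density $c/|P|$, where $P(x)=x^3-x$. Their joint law is proportional to $|\tau|^{-1}|\eta|^2$, where

$$\tau=\frac{P(x)}{P(y)},\qquad\eta=\frac{dx\wedge dy}{P(y)}.$$

We use a Manin involution of the pencil of cubics $\tau=\text{const}$. Such maps are known to preserve a measure [18], and the verification is short. Substituting $y=1+ux$ gives

$$\tau=\frac{x^2-1}{u(1+ux)(2+ux)},\qquad\eta=\frac{dx}{(1+ux)(2+ux)}\wedge\frac{du}u .$$

For generic fixed $u$, the function $\tau$ has degree two in $x$. Put

$$\tilde x=\frac{(u^2+2)x+3u}{3ux+u^2+2}.$$

The Möbius involution $x\mapsto-\tilde x$ exchanges the zeros $\pm1$ of $\tau$, and also its poles $-1/u$ and $-2/u$. So it is the deck transformation of $\tau$, and it fixes $\tau$. The first factor of $\eta$ has just these two poles, which are simple with opposite residues. So the involution reverses the sign of $\eta$, and it preserves the joint law.

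The map $(x,y)\mapsto(-x,-y)$ also preserves the law. The composition of the two is the birational map

$$T(x,y)=(\tilde x,\;u\tilde x-1),\qquad u=\frac{y-1}x.$$

For generic $y$ we have $T(1,y)=(1,y-2)$, and hence $T^k(1,y)=(1,y-2k)$ for $k\ge1$. If $T^k$ were trivial, its second component would be $y-2k$ everywhere. But a non-zero translation preserves no probability law. So $T^k$ and its inverse are non-trivial, and the powers of $T$ are pairwise inequivalent ICAs. □

## 5. CONCLUSION

For complex sources with densities, the separability theorem of [16] extends from linear maps to all birational maps, with Möbius maps in place of scalings. Without moment assumptions, the exceptional laws are exactly the Möbius images of Gaussians and the polyhedral laws. The polyhedral laws make the second moment a sharp threshold.

We have not determined the least dimension in which a given polyhedral law can be mixed. Our proof also uses mutual independence of the outputs, whereas pairwise independence suffices for linear maps. Whether it suffices for birational maps is left open.
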